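\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lcs}{LCS}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Polynomial Lower Bounds to the Rate of Convergence of the Expected Edit Distance, for Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $e_k(n)$ be the expected edit distance between two strings of $n$ symbols, all drawn uniformly and independently from an alphabet of size $k\geq2$. The ratio $\alpha_k(n)=e_k(n)/n$ converges from above to a constant $\alpha_k$. The difference $\alpha_k(n)-\alpha_k$, which is the bias incurred when $\alpha_k$ is estimated by sampling, is known to be $\bigO(\sqrt{\log n/n})$. Bilardi and Schimd left open the problem of bounding it from below.

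This paper shows that, for every $k\geq 2$, there is $\delta>0$ such that $\alpha_k(n)-\alpha_k\geq n^{-1+\delta}$ for all $n$ outside a set that has $\bigO(N^{1-\delta})$ elements in $[1,N]$. The same holds for the convergence of the expected longest common subsequence to the Chv\'atal--Sankoff constant. The exponent $\delta$ depends on $k$ and is very small.

The proof executes polynomially many operations of an optimal edit script, chosen along a random Cantor set, in such a way that the resulting pair of strings has a density of bounded second moment.
\end{abstract}

\section{Introduction}
The edit distance and the length of the longest common subsequence (LCS) are the two standard ways of comparing strings. To interpret either one, it is necessary to know its value on unrelated inputs. Let $n\alpha_k(n)$ and $n\gamma_k(n)$ be their respective expectations for two independent, uniform strings of length $n$ over $k$ symbols. By subadditivity, $\alpha_k(n)$ has a limit $\alpha_k\leq\alpha_k(n)$ and $\gamma_k(n)$ has a limit $\gamma_k\geq\gamma_k(n)$, the Chv\'atal--Sankoff constant \cite{CS75}.

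The limits are usually estimated by simulation at a finite length, so the quality of the estimate depends on the \emph{rate of convergence} $q_k(n)=\alpha_k(n)-\alpha_k$. In the confidence intervals of Bilardi and Schimd \cite{BS22}, the allowance made for $q_k(n)$ accounts for most of the width. Among their open questions, they ask for the behavior of $q_k(n)$ and note the absence of any significant lower bound. Indeed, we know of no published result that excludes $q_k(n)=\bigO(1/n)$, which is what a mere boundary effect would give.

We show that the convergence is slower than this by a power of $n$. For every $k\geq2$ there is $\delta>0$ such that
\begin{align}\label{eq:main}
\alpha_k(n)-\alpha_k\geq n^{-1+\delta}
\qquad\text{and}\qquad
\gamma_k-\gamma_k(n)\geq n^{-1+\delta},
\end{align}
for all $n$ outside a set that has $\bigO(N^{1-\delta})$ elements in $[1,N]$. We have not been able to remove the exceptional set.

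\paragraph*{Related work}
Alexander \cite{Ale94} proved that $\gamma_k-\gamma_k(n)=\bigO(\sqrt{\log n/n})$. Lember, Matzinger, and Torres \cite{LMT12} extended this bound to general scores, and \cite{BS22} derived from it the same bound for $q_k(n)$. Numerical bounds to the limits themselves can be found in \cite{Lue09,BS22,Ros24}. Simulations suggest that the true rate for the LCS is of order $n^{-2/3}$ \cite{Bun01,BC22}, and the estimates of $\alpha_4(n)$ in \cite{BS22} are compatible with the same exponent.

Lower bounds have been studied for the variance of the LCS, for instance in \cite{LM09}. They do not by themselves bound the rate of convergence: the Hamming distance has variance of order $n$, while its mean is exactly linear.

In first passage percolation, the counterpart of $nq_k(n)$ is called the non-random fluctuation. Lower bounds were studied in \cite{ADH15}. Nakajima \cite{Nak19} proved divergence, and Hassler \cite{Has25} obtained a power of the logarithm in the plane. Strong bounds on fluctuations have recently been obtained or announced for continuum models (see \cite{BSS26,AB26} and the discussion in \cite{TC27}). In all these models, distant regions of the plane are independent. For strings this fails, since every alignment reads every symbol, and a change meant to favor one alignment may favor all the others as well.

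Several of our steps have precedents. Bounding fluctuations from below through a mild change of measure goes back at least to \cite{NP95} and is developed in \cite{Cha19}. Random modifications of strings are used in \cite{LM09}. Forcing a path through an intermediate point, in order to bound the non-random fluctuation, is the strategy of \cite{Nak19,Has25}. Averaging over shifts comes from \cite{BKS03}, and averaging entropy increments over scales is a standard device in fractal geometry \cite{HS12}.

\paragraph*{Paper contributions and organization}
Section~\ref{sec:prelim} sets up a notation that covers both the edit distance and the LCS. It also records the basic observation that executing part of an optimal script leaves the rest of it optimal.

Section~\ref{sec:perturb} proves a general statement on product spaces. If each point carries a path that is preserved by certain local changes, then polynomially many changes can be made while the density stays bounded in $L^2$. Independence is needed only along the direction of the path.

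Section~\ref{sec:strings} applies this statement to move a random string toward another one. It also shows that the distance to a third, independent string decreases, on average, by a strictly smaller fraction of the number of operations performed.

This construction is then used twice. Section~\ref{sec:wander} shows that, at most positions and with probability bounded away from zero, some optimal alignment is polynomially far from the diagonal. Section~\ref{sec:rate} deduces that cutting both strings at such a position has a polynomial expected cost, which yields~(\ref{eq:main}) (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
This section collects the definitions and a few elementary facts. The alphabet $\Sigma_k$, with $k\geq2$, is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$ and on the parameters declared to be fixed.

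\subsection{Notation and definitions}
We write $x(i,j]$ for the substring $x[i+1]\ldots x[j]$, and $x_{\leq i}$ and $x_{>i}$ for a prefix and the complementary suffix. The empty string is $\varnothing$. \emph{Random strings} have independent, uniform symbols, conditionally on their lengths.

\paragraph*{Two metrics}
Throughout, $d$ is either the edit distance or the distance $|x|+|y|-2\lcs(x,y)$, in which a substitution costs $2$ instead of $1$. Both are metrics, and both satisfy
\begin{gather*}
d(xx',yy')\leq d(x,y)+d(x',y'),\\
\max(|x|,|y|)-\lcs(x,y)\leq d(x,y)\leq|x|+|y|.
\end{gather*}
A real function $\Psi$ on strings is \emph{Lipschitz} if $|\Psi(x)-\Psi(y)|\leq d(x,y)$.

\paragraph*{Expected distance and excess}
Let $e(a,b)$ be the expected distance between random strings of lengths $a$ and $b$. Define
\[
\alpha=\lim_{n\to\infty}\frac{e(n,n)}{n}=\inf_n\frac{e(n,n)}{n},\qquad r(n)=e(n,n)-\alpha n .
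\]
For the first metric, $r(n)=n(\alpha_k(n)-\alpha_k)$. For the second, $\alpha=2(1-\gamma_k)$ and $r(n)=2n(\gamma_k-\gamma_k(n))$. In both cases \cite{Ale94,LMT12,BS22},
\begin{align}\label{eq:upper}
0\leq r(n)\leq C\sqrt{n\log n}\qquad(n\geq2).
\end{align}
The \emph{excess} of a pair of strings is
\[
\rho(x,y)=d(x,y)-\tfrac{\alpha}{2}(|x|+|y|).
\]
For random strings it has non-negative mean, because $2e(a,b)\geq e(a+b,a+b)\geq\alpha(a+b)$.

We use McDiarmid's inequality \cite{McD89} in the following form. If $f$ is a function of $s$ independent variables, each of which can change it by at most $2$, then
\begin{align}\label{eq:mcd}
\Pr[|f-Ef|\geq z]\leq2\exp(-z^2/(2s)).
\end{align}

\paragraph*{Optimal paths}
The distance $d(x,y)$ is the minimum cost of a path from $(0,0)$ to $(|x|,|y|)$ in the dynamic programming grid, whose steps are $(1,0)$, $(0,1)$, and $(1,1)$. For each $i$, let $\pi(i)$ be the smallest $j$ such that $(i,j)$ lies on an optimal path. Equivalently, $\pi(i)$ is the smallest minimizer of
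\[
s_i(j)=d(x_{\leq i},y_{\leq j})+d(x_{>i},y_{>j}),
\]
and the minimum value is $d(x,y)$.

\begin{lemma}\label{lem:path}
Let $0\leq i\leq i'\leq|x|$.
\begin{itemize}
\item[(i)] Some optimal path contains all the points $(h,\pi(h))$, $0\leq h\leq|x|$.
\item[(ii)] $\pi(i)$ is determined by $\pi(i')$, $x_{\leq i'}$, and $y$.
\item[(iii)] Let $u=x(i,i']$, $v=y(\pi(i),\pi(i')]$, and $x'=x_{\leq i}\,v\,x_{>i'}$. Then $d(x',y)=d(x,y)-d(u,v)$. Moreover, the function $\pi'$ of the pair $(x',y)$ satisfies $\pi'(h)=\pi(h)$ for $h\leq i$ and $\pi'(h+|v|-|u|)=\pi(h)$ for $h\geq i'$.
\end{itemize}
\end{lemma}
\begin{proof}
The grid is planar, and two optimal paths have the same cost between any two common vertices. Hence their lower envelope is optimal, and the lowest optimal path proves (i).

Every optimal path from $(0,0)$ to $(i',\pi(i'))$ extends to an optimal path for $(x,y)$. By (i), $\pi(i)$ is therefore the lowest point of column $i$ on such a path, which proves (ii).

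For (iii), take $h\leq i$ or $h\geq i'$. By the triangle inequality, replacing $u$ with $v$ lowers $s_h(j)$ by at most $d(u,v)$, for every $j$. By (i), it lowers $s_h(\pi(h))$ by at least that amount. So the minimum drops by $d(u,v)$ and the smallest minimizer does not change.
\end{proof}

\subsection{Strings of different lengths}
We have two lower bounds to $e(a,b)$, namely $|a-b|$ and $\frac\alpha2(a+b)$. The next lemma says that they are never both close to tight.

\begin{lemma}\label{lem:shape}
We have $\alpha<2(k-1)/(k+1)$, and there is $\theta\in(0,1)$ such that, for all $a,b\geq0$,
\[
2e(a,b)\geq|a-b|+\left(\tfrac\alpha2+\theta\right)(a+b)-C.
\]
\end{lemma}
\begin{proof}
For the edit distance, substitutions alone give $\alpha\leq(k-1)/k$, which implies the first claim. For the other metric we need $\gamma_k>2/(k+1)$. Read two infinite random strings $X$ and $Y$ in rounds. In each round, read one symbol of $X$ and read $Y$ until that symbol appears; then do the same with the roles exchanged. The rounds are independent, and each consumes on average $k+1$ symbols of each string. The two pieces read in a round always have a common subsequence of length $2$. With positive probability they are $0110$ and $1100$, which have one of length $3$. The law of large numbers gives the claim.

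Now fix $\beta\in(1,k)$ with $(\beta-1)/(\beta+1)>\alpha/2$, and let $a\leq b$. If $b\geq\beta a$, it suffices to observe that $e(a,b)\geq b-a\geq\frac{\beta-1}{\beta+1}(a+b)$.

Let $b<\beta a$. A given string of length $j$ is a subsequence of a random string of length $b$ with probability $\Pr[\mathrm{Bin}(b,1/k)\geq j]$. For $j\geq(1+\beta/k)a/2$, this is at most $\exp(-ca)$. Take $j=\lceil(1-\zeta)a\rceil$, with $\zeta>0$ so small that this bound applies and $\binom aj\leq\exp(ca/2)$. A union bound shows that the expected LCS is at most $(1-\zeta)a+C$, whence $e(a,b)\geq b-a+\zeta a-C$. Adding $e(a,b)\geq\frac\alpha2(a+b)$ completes the proof, since $a\geq(a+b)/(1+\beta)$.
\end{proof}

Let $\nu=5/(1-\alpha/2)$. From $d(x,y)\geq|y|-|x|$ and $\alpha<2$ we obtain, for any $t>0$,
\begin{align}\label{eq:slope}
|x|\leq2t\ \text{ and }\ \rho(x,y)\leq t\quad\Longrightarrow\quad|y|\leq\nu t.
\end{align}

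\section{Perturbations that preserve a path}\label{sec:perturb}
In this section, we abstract the properties in Lemma~\ref{lem:path} and show that they allow many coordinates of a random point to be changed at a bounded price in $L^2$. The perturbation is built from two operations. Performing two perturbations, on separate intervals, doubles the number of changes and squares the price. Performing one of the two, at random, keeps the number of changes and lowers a large price by a constant factor, provided that the outcome reveals which one was performed. An entropy estimate shows that this is usually the case.

\begin{definition}[Labeled space]
Let $\Omega=\mathcal Z\times\cC^N$, where $\mathcal Z$ is a finite probability space and the finite set $\cC$ carries the uniform distribution. Points are written $x=(x_0,x_1,\ldots,x_N)$, and $x_{\leq b}=(x_0,\ldots,x_b)$. We denote by $\Pr$ the product measure and by $\|\cdot\|$ its $L^2$ norm. The space is \emph{labeled} if it is equipped with functions $\pi_0,\ldots,\pi_N$ (\emph{labels}) and maps $T_1,\ldots,T_N:\Omega\to\Omega$ (\emph{moves}) such that:
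\begin{itemize}
\item[(L1)] for $a\leq b$, $\pi_a(x)$ is determined by $\pi_b(x)$ and $x_{\leq b}$;
\item[(L2)] $T_i$ preserves all labels and all coordinates other than $x_i$, and the new value of $x_i$ is determined by $x_0$, $x_i$, $\pi_{i-1}(x)$, and $\pi_i(x)$.
\end{itemize}
\end{definition}
The moves commute, and we write $T_I$ for the composition of those with index in $I$.

\begin{theorem}\label{thm:perturb}
Fix $A\geq1$ and $\epsilon\in(0,1)$. There are $\delta>0$ and $C$ such that the following holds for all large $N$. Consider a labeled space with $|\cC|\leq N^{1/50}$ in which each label takes at most $N^A$ values. Let $\cE\subseteq\Omega$ have probability at least $N^{-A}$, and assume that every $x\in\cE$ has $T_ix\neq x$ for at least $\epsilon N$ indices $i$.

Let $x$ have distribution $\mu=\Pr[\,\cdot\mid\cE]$. Then there are a number $G\in[N^\delta,N^\epsilon]$ and a random set $I\subseteq\{1,\ldots,N\}$, dependent on $x$, such that:
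\begin{itemize}
\item[(a)] $|I|\leq G$ and $E\,|\{i\in I:T_ix\neq x\}|\geq G^{3/4}$;
\item[(b)] $E f(T_Ix)\leq C\|f\|/\sqrt{\Pr[\cE]}$, for every $f\geq0$;
\item[(c)] $E[\one_{i\in I}\,f(T_{I\cap(i,N]}x)]\leq N^{\epsilon-1}\|f\|/\sqrt{\Pr[\cE]}$, for every $i$ and every $f\geq0$.
\end{itemize}
\end{theorem}

The proof occupies the rest of the section, where logarithms without a subscript are in base $2$.

\subsection{The weight of a label}
For $a\leq b$, define
\[
Z_{a,b}(x)=\Pr\left[x'\in\cE,\ \pi_a(x')=\pi_a(x)\ \middle|\ x'_{\leq b}=x_{\leq b}\right],
\]
where the probability is over $x'$. This is a function $Z_{a,b}(j,y)$ of $j=\pi_a(x)$ and $y=x_{\leq b}$. It is positive on $\cE$, and
\begin{align}\label{eq:weight}
\mu[\pi_a=j,\ x_{\leq b}=y]=Z_{a,b}(j,y)\,\Pr[x_{\leq b}=y]\,/\Pr[\cE].
\end{align}

Let $J=\lfloor\frac12\log_3N\rfloor$, and choose an integer \emph{offset} $o$ uniformly in $[3^J,N-2\cdot3^J]$, independently of $x$. Form the binary tree with root $(o,o+3^J]$ in which the children of an interval are its first and last thirds. A node of length $3^j$ has \emph{level} $j$, and the $2^J$ leaves are single indices. For a node $\tau=(a,a+s]$, set
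\[
Z^-_\tau=Z_{a-s,\,a},\qquad Z^+_\tau=Z_{a+s,\,a+2s},\qquad D_\tau(x)=(\pi_{a+s}(x),\,x_{\leq a+2s}),
\]
and, on $\cE$, let $\xi_\tau=|\log(Z^+_\tau/Z^-_\tau)|$. Properties (L1) and (L2) have the following consequences.
\begin{itemize}
\item[(D1)] $D_\tau(x)$ determines $Z^\pm_\tau(x)$, $D_{\tau'}(x)$ for every descendant $\tau'$ of $\tau$, and $D_\tau(T_Ix)$ for every $I\subseteq\tau$.
\item[(D2)] Moves with index in $\tau$ preserve $Z^-_\tau$.
\item[(D3)] If $\tau$ is a left child, moves with index in its sibling preserve $D_\tau$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
Choose independently $x\sim\mu$, the offset, a uniform leaf, and a uniform level $j\in\{1,\ldots,J\}$. Let $\xi=\xi_\tau(x)$, where $\tau$ is the left child of the ancestor of the leaf at level $j$. There is a positive integer $K$, bounded in terms of $A$ and $\epsilon$, such that
\[
K\left(\Pr[\xi>K]+4^{-K}\right)\leq10^{-4}\epsilon^2 .
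\]
\end{lemma}
\begin{proof}
Let $h_{a,b}=-\log Z_{a,b}\geq0$. Summing over $(j,y)$ in Equation~(\ref{eq:weight}) gives
\[
E_\mu[1/Z_{a,b}]\leq N^{2A},\qquad E_\mu[Z_{a,b}/Z_{a,b'}]\leq1\quad(b\leq b').
\]
Hence $E_\mu h_{a,b}\leq2A\log N$ and $E_\mu(h_{a,b'}-h_{a,b})^+\leq1$. Furthermore, $h_{a,b}$ is non-decreasing in $a$, by (L1). For $\tau=(a,a+s]$, we compare both weights with $h^*=h_{a-s,a+2s}$:
\[
\xi_\tau\leq(h_{a+s,a+2s}-h^*)+(h_{a-s,a}-h^*)+2(h^*-h_{a-s,a})^+ .
\]
Writing $H_s(a)=E_\mu h_{a,a+s}$, we obtain
\[
E_\mu\xi_\tau\leq H_s(a+s)+H_s(a-s)-2H_{3s}(a-s)+2 .
\]
Let $\bar H_s$ be the average of $H_s(a)$ over $0\leq a\leq N-s$. As the offset varies, the left endpoint of a given node is uniform on all but $\bigO(\sqrt N)$ points of $[0,N]$. Since $0\leq H_s\leq2A\log N$, the right hand side has average at most $2(\bar H_s-\bar H_{3s})+3$. The sum over $s=1,3,\ldots,3^{J-1}$ telescopes, so
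\[
E\xi\leq4A(\log N)/J+3\leq14A+3.
\]
Finally, the sum of $K(\Pr[\xi>K]+4^{-K})$ over $K=1,2,4,\ldots$ is at most $2E\xi+1$. One of a bounded number of initial terms is therefore as small as required.
\end{proof}

\subsection{Construction of the random set}
With $K$ as in Lemma~\ref{lem:entropy}, let
\[
B=10\cdot4^K,\qquad R=K\lceil60/\epsilon\rceil,\qquad p=\lfloor J/(2R)\rfloor,\qquad G=2^p .
\]
The nodes at levels $J-R,J-2R,\ldots,J-pR$ are \emph{union nodes}. All other internal nodes are \emph{choice nodes}.

Fix the offset. We define, from the leaves up, a random set $I_\tau\subseteq\tau$ for every $x\in\Omega$, whose distribution depends only on $D_\tau(x)$. Once this is done for $\tau$, property (D1) allows us to define $Q_\tau(D,D')$ as the probability that $D_\tau(T_{I_\tau}x)=D'$, for any $x$ with $D_\tau(x)=D$. Call a value $D$ of $D_\tau$ \emph{heavy} if it satisfies $Z^+_\tau\geq2^{-K}Z^-_\tau$, and let
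\[
n_\tau(x)=\sum_{D\text{ heavy}}Q_\tau(D,D_\tau(x)).
\]
This is a weighted count of the heavy values from which $D_\tau(x)$ can be reached.

At a leaf, let $I_\tau=\tau$. At a node with left child $\tau$ and right child $\tau'$, sample $I_\tau$ and $I_{\tau'}$ independently, given $x$, and proceed as follows.
\begin{itemize}
\item A union node takes $I_\tau\cup I_{\tau'}$.
\item A choice node is \emph{good} at $x$ if $D_\tau(x)$ is heavy and $n_\tau(x)\leq16^K$. In this case it takes $I_\tau$ or $I_{\tau'}$, each with probability $1/2$.
\item A choice node that is not good takes $I_\tau$ or $I_{\tau'}$, each with probability $1/32$, and the empty set otherwise.
\end{itemize}
By (D1), the resulting distribution has the required dependence on $x$. The set $I$ of Theorem~\ref{thm:perturb} is the set of the root.

\begin{lemma}\label{lem:good}
Under $\mu$, a choice node with left child $\tau$ fails to be good with probability at most $\mu[\xi_\tau>K]+4^{-K}$.
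\end{lemma}
\begin{proof}
If $\xi_\tau\leq K$, then $D_\tau$ is heavy and $Z_\tau^+\leq2^KZ^-_\tau$. Let $D'$ be a value satisfying the latter inequality, and let $D$ be heavy with $Q_\tau(D,D')>0$. By (D2), the two values share $Z^-_\tau$. They also share $x_0$, so their prefixes have the same probability. Equation~(\ref{eq:weight}) then gives $\mu[D_\tau=D']\leq4^K\mu[D_\tau=D]$. Therefore
\[
E_\mu[n_\tau\one_{\xi_\tau\leq K}]\leq4^K\sum_{D,D'}\mu[D_\tau=D]\,Q_\tau(D,D')=4^K,
\]
and the claim follows from Markov's inequality.
\end{proof}

We measure the price of $I_\tau$ by the norm, on $L^2(\Pr)$, of the operator
\[
(M_\tau f)(x)=E[f(T_{I_\tau}x)\mid x].
\]

\begin{lemma}\label{lem:norm}
If $\tau$ is the root or a child of a union node, then $\|M_\tau\|\leq B$.
\end{lemma}
\begin{proof}
A move is at most $|\cC|$-to-one, so a leaf has norm at most $N^{1/100}$. Consider a node with left child $\tau$ and right child $\tau'$, both of norm at most $b$. If it is a union node, (D3) shows that its operator is $M_{\tau'}M_\tau$, which has norm at most $b^2$.

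Suppose it is a choice node. Write $f=f_1+f_2$, with $f_1=f\one_{n_\tau\leq16^K}$. By (D3), the moves of $\tau'$ do not change $n_\tau$. At the points where the node is good, its operator thus maps $f$ to
\[
\tfrac12\left(M_{\tau'}f_1+M_\tau f_2\right)+\tfrac12M_\tau f_1 .
\]
The first term has norm at most $\frac b2(\|f_1\|+\|f_2\|)\leq b\|f\|/\sqrt2$. For the second, observe that the points $x$ from which $T_{I_\tau}$ can lead to a given $x'$ all have the same probability as $x'$. They differ only inside $\tau$, so they have distinct values of $D_\tau$. By Jensen's inequality,
\[
\|\one_{D_\tau\text{ heavy}}\,M_\tau f_1\|^2\leq E[\one_{D_\tau\text{ heavy}}\,M_\tau(f_1^2)]\leq E[n_\tau f_1^2]\leq16^K\|f\|^2,
\]
with expectations taken under $\Pr$. The points where the node is not good contribute at most $(b/16+1)\|f\|$. Altogether, a choice node has norm at most
\[
\left(\tfrac1{\sqrt2}+\tfrac1{16}\right)b+\tfrac124^K+1\leq0.9\max(b,B).
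\]

At least $J/2-1$ levels of choice nodes lie below the lowest union level, and $0.9^{J/2-1}N^{1/100}\leq1$ for large $N$. Each union level is followed by at least $R-1\geq59K$ levels of choice nodes, and $0.9^{59K}B^2\leq B$. The lemma follows by induction on the union levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
Since $K$ is bounded, $p\geq J/(3R)$ for large $N$, and $G\geq N^\delta$ for some $\delta=\delta(A,\epsilon)>0$. Since $\log(2B)\leq7K$, we also have $G\leq2(2B)^p\leq N^\epsilon$.

Only union nodes increase the size of the sets, so $|I|\leq G$. Given $x$ and the offset, a leaf belongs to $I$ with probability $2^{p-J}16^{-g}$, where $g$ is the number of its ancestors that are choice nodes and are not good. Hence
\[
E\,|\{i\in I:T_ix\neq x\}|=G\cdot E[16^{-g}\,\one_{T_ix\neq x}],
\]
where on the right $i$ is a uniform leaf. By Lemmas~\ref{lem:entropy} and~\ref{lem:good}, $Eg\leq10^{-4}\epsilon^2J/K$. As $p\geq\epsilon J/(183K)$, Markov's inequality gives $\Pr[g>p/20]\leq0.4\epsilon$. The index $i$ is independent of $x$ and is within total variation distance $o(1)$ of uniform, so $T_ix\neq x$ with probability at least $\epsilon-o(1)$. The expression above is thus at least $\frac\epsilon2G^{4/5}\geq G^{3/4}$. This proves (a).

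Part (b) follows from Lemma~\ref{lem:norm} and the inequality $E_\mu\phi\leq\|\phi\|/\sqrt{\Pr[\cE]}$, valid for every $\phi$.

For (c), the index $i$ is a leaf for a fraction at most $2^{J+1}/N$ of the offsets. Fix such an offset. Consider the union nodes whose left child contains $i$, and let $\tau_1,\ldots,\tau_q$ be their right children, from right to left, so that $q\leq p$. When $i\in I$, the set $I\cap(i,N]$ is the union of $I_{\tau_1},\ldots,I_{\tau_q}$. Given $x$, these sets are independent of each other and of the event $i\in I$, whose probability is at most $2^{p-J}$. By (D1) and (D3),
\[
E[\one_{i\in I}f(T_{I\cap(i,N]}x)\mid x]\leq2^{p-J}(M_{\tau_1}\cdots M_{\tau_q}f)(x).
\]
By Lemma~\ref{lem:norm}, the right hand side has norm at most $2^{p-J}B^p\|f\|$. Averaging over $x\sim\mu$ and the offset gives (c), with the factor $2(2B)^p/N\leq N^{\epsilon-1}$.
\end{proof}

\section{Moving a string toward another}\label{sec:strings}
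We now build a labeled space whose moves replace a short block of one string with the block of the other string to which it is aligned. Since a move can change the length, blocks are stored in cells padded with blanks. Blocks have logarithmic length. This is short enough for Theorem~\ref{thm:perturb}, and long enough for the old and the new block to look alike to an independent Lipschitz function.

\subsection{The labeled space of a window}
With $\theta$ and $\nu$ from Section~\ref{sec:prelim}, let
\[
\omega=\lceil40\nu/\theta\rceil,\qquad\eta=\theta/(10\omega),\qquad\kappa=\eta/5 .
\]
These constants depend only on $k$ and on the metric. Given a large integer $t$, let $\ell=\lfloor c\log t\rfloor$, $L=\omega\ell$, and $N=\lfloor t/\ell\rfloor$. Enlarge $\Sigma_k$ with $(\omega-1)k$ \emph{blank} symbols, and let $\cC$ be the set of strings of length $L$ over the enlarged alphabet. The constant in $\ell$ is chosen so that $|\cC|\leq N^{1/50}$.

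Erasing the blanks from the \emph{cells} $x_1,\ldots,x_N\in\cC$ leaves strings $u_1,\ldots,u_N$. Their concatenation $U$ is called a \emph{window of size $t$}. It is a random string whose length is binomial, at most $\omega t$, and has mean $N\ell\in(t-\ell,t]$. By the local limit theorem,
\begin{align}\label{eq:local}
\Pr[|U|=t]\geq ct^{-1/2},\qquad\max_a\Pr[|U|=a]\leq Ct^{-1/2}.
\end{align}

The coordinate $x_0$, called the \emph{context}, consists of three strings $X^-,X^+,Y$ and a Lipschitz function $\Psi$. Let $\pi$ be the function of Lemma~\ref{lem:path} for the pair $(X^-UX^+,Y)$, and define
\[
\pi_i=\pi(|X^-u_1\ldots u_i|),\qquad v_i=Y(\pi_{i-1},\pi_i],\qquad V=v_1\ldots v_N .
\]
Cell $i$ is \emph{active} if
\[
|v_i|\leq L\qquad\text{and}\qquad d(u_i,v_i)\geq\big||u_i|-|v_i|\big|+\eta L .
\]
If the cell is active, $T_i$ overwrites it with $v_i$, followed by copies of a fixed blank. Otherwise $T_i$ does nothing. Properties (L1) and (L2) follow from parts (ii) and (iii) of Lemma~\ref{lem:path}.

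\begin{proposition}\label{prop:move}
Fix $A\geq1$ and $\lambda>0$. There are $\delta>0$ and $C$ such that the following holds for all large $t$. Assume that $|Y|\leq t^A$ and that, for some given $m$, the string $Y_{\leq m}$ is uniform on $\Sigma_k^m$ and independent of $\Psi$. Let $\cE$ be an event on which $\pi_N\leq m$ and $\rho(U,V)\leq\eta t$. Assume that either
\[
\Pr[\cE]\geq\lambda,\qquad\text{or}\qquad\cE\subseteq\{|U|=t\}\ \text{ and }\ \Pr[\cE]\geq\lambda\Pr[|U|=t].
\]
Then there are a number $G\geq t^\delta$ and random points $x\in\cE$ and $x'\in\Omega$, with the same context and with windows $U$ and $U'$, such that $\Gamma=d(U,U')$ satisfies:
\begin{itemize}
\item[(a)] $d(X^-U'X^+,Y)=d(X^-UX^+,Y)-\Gamma$;
\item[(b)] $\Gamma\leq2LG$ and $E\Gamma\geq\eta LG^{3/4}$;
\item[(c)] $Ef(x)+Ef(x')\leq C\|f\|/\sqrt{\Pr[\cE]}$, for every $f\geq0$;
\item[(d)] $E[\Psi(U)-\Psi(U')]\leq(1-\kappa)E\Gamma$.
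\end{itemize}
\end{proposition}

\subsection{Active cells and deviant blocks}
The proof requires two lemmas, both stated under the assumptions of the proposition.

\begin{lemma}\label{lem:active}
Except on an event of probability $o(t^{-1/2})$, every point of $\cE$ has $|V|\leq\nu t$ and at least $\eta N$ active cells.
\end{lemma}
\begin{proof}
The lengths $|u_i|$ are independent and at most $L$, with mean $\ell$ and variance at most $\ell$. By Hoeffding's inequality, except with probability $C\exp(-cN)$,
\[
t/2\leq|U|\leq2t,\qquad\sum_i(|u_i|-2\ell)^+\leq\theta t/100 .
\]
Condition on such lengths. On $\cE$, implication~(\ref{eq:slope}) gives $|V|\leq\nu t$.

The number of sequences $j_0\leq\ldots\leq j_N\leq\min(m,j_0+\nu t)$ is at most $(t^A+1)\binom{\lfloor\nu t\rfloor+N}{N}=\exp(o(t))$. For each of them, Inequality~(\ref{eq:mcd}) shows that $\sum_id(u_i,Y(j_{i-1},j_i])$ is within $\theta t/100$ of its mean, except with probability $2\exp(-ct)$. We may therefore assume this for all sequences, and in particular for the labels.

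Let $g_i=d(u_i,v_i)-\big||u_i|-|v_i|\big|$. Since $\sum_id(u_i,v_i)=d(U,V)$, summing Lemma~\ref{lem:shape} over the cells gives
\[
\sum_ig_i\geq\theta(|U|+|V|)-\rho(U,V)-CN-\theta t/50\geq\theta t/3 .
\]
On the other hand, $g_i\leq2|u_i|\leq4\ell+2(|u_i|-2\ell)^+$ for every $i$. At most $\nu t/L$ cells have $|v_i|>L$, and all other inactive cells have $g_i<\eta L$. If $a$ cells are active, it follows that
\[
\theta t/3\leq4\ell(a+\nu t/L)+\theta t/50+\eta LN\leq4\ell a+0.22\,\theta t .
\]
Hence $a\geq\theta N/40\geq\eta N$.
\end{proof}

Let $\psi_i(w)=\Psi(u_1\ldots u_{i-1}\,w\,u_{i+1}\ldots u_N)$, and let $\bar\psi_i(j)$ be the average of $\psi_i$ on $\Sigma_k^j$. Comparing a string with its prefix shows that $|\bar\psi_i(j)-\bar\psi_i(j')|\leq|j-j'|$. Call a string $w$, with $|w|\leq L$, \emph{deviant} for $i$ if $|\psi_i(w)-\bar\psi_i(|w|)|>\eta L/4$. By~(\ref{eq:mcd}), the fraction of deviant strings of each length is at most $2\exp(-\eta^2L/32)\leq N^{-\sigma}$, where $\sigma\in(0,1)$ depends only on $k$ and on the metric.

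If cell $i$ is active and neither $u_i$ nor $v_i$ is deviant for $i$, then
\begin{align}\label{eq:contract}
\psi_i(u_i)-\psi_i(v_i)\leq\big||u_i|-|v_i|\big|+\eta L/2\leq(1-\eta/4)\,d(u_i,v_i),
\end{align}
where we have used $d(u_i,v_i)\leq2L$. Let $\mathcal D_i$ be the event that $\pi_N\leq m$, $|V|\leq\nu t$, cell $i$ is active, and $u_i$ or $v_i$ is deviant for $i$.

\begin{lemma}\label{lem:deviant}
For every possible length $a$, $\sum_i\Pr[\mathcal D_i\mid|U|=a]\leq N^{1-\sigma/5}$.
\end{lemma}
\begin{proof}
Given its length, the context, and the other cells, $u_i$ is uniform. The expected number of deviant $u_i$ is thus at most $N^{1-\sigma}$.

Next, condition on all cells and on $\Psi$. This fixes the sets of deviant strings and leaves $Y_{\leq m}$ uniform. Let $s=\lceil N^{1-\sigma/4}\rceil$, and suppose that $\pi_N\leq m$, $|V|\leq\nu t$, and $s$ of the $v_i$ are deviant. We take a union bound over $\pi_0$, the $s$ indices, and the $2s$ endpoints of the corresponding substrings of $Y_{\leq m}$. These substrings are disjoint, so the probability is at most
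\[
(t^A+1)\binom Ns\binom{\lfloor\nu t\rfloor+2s}{2s}N^{-\sigma s}\leq(t^A+1)\left(C\ell^2N^{-\sigma/4}\right)^s\leq\frac1N .
\]
The sum in the statement is therefore at most $N^{1-\sigma}+s+1\leq N^{1-\sigma/5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
Remove from $\cE$ the exceptional event of Lemma~\ref{lem:active}. By~(\ref{eq:local}), at least half of its probability remains. Apply Theorem~\ref{thm:perturb} with $2A$ in place of $A$ and with $\epsilon=\min(\eta,\sigma/20)$, and let $x'=T_Ix$. Part (c) follows at once, as does $G\geq t^\delta$ for a suitable $\delta$.

Let $S$ be the sum of $d(u_i,v_i)$ over the active cells $i\in I$, so that $d(U,U')\leq S$. By Lemma~\ref{lem:path}(iii), the moves lower the distance to $Y$ by exactly $S$. The triangle inequality forces $\Gamma=S$, which proves (a). Each term of $S$ lies in $[\eta L,2L]$, which proves (b).

For (d), perform the moves from right to left, so that move $i$ is applied to the point $T_{I\cap(i,N]}x$. Let $\mathcal L$ be $\Omega$ under the first alternative in the statement, and the event $\big||U|-t\big|\leq LG$ under the second. All intermediate points lie in $\mathcal L$, and they have the same labels as $x$. In both cases, $\Pr[\mathcal L]\leq CLG\Pr[\cE]$, by~(\ref{eq:local}). Combining Theorem~\ref{thm:perturb}(c), the Cauchy--Schwarz inequality, and Lemma~\ref{lem:deviant}, the expected number of $i\in I$ such that move $i$ is applied to a point of $\mathcal D_i$ is at most
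\[
N^{\epsilon-1}\sum_i\sqrt{\frac{\Pr[\mathcal D_i\cap\mathcal L]}{\Pr[\cE]}}\leq N^\epsilon\sqrt{CLG\,N^{-\sigma/5}}=o(1).
\]
Each such move changes $\Psi$ by at most $2L$, and the moves at all other active cells obey~(\ref{eq:contract}). Hence $E[\Psi(U)-\Psi(U')]\leq(1-\eta/4)E\Gamma+o(L)$, and (d) follows from (b).
\end{proof}

\section{Distance of optimal paths from the diagonal}\label{sec:wander}
In this section, we show that optimal paths do not stay close to the diagonal. We first prove that two blocks, placed at the same typical position of the two strings, have almost additive effects on the expected distance. If optimal paths aligned these blocks with each other, Proposition~\ref{prop:move} would contradict this additivity.

For a random string $X$ and a given $t$, write $X^{m,u}=X_{\leq m}\,u\,X_{>m+t}$. For a function of two strings, let $\|\cdot\|_a$ be its $L^2$ norm under the uniform distribution on $\Sigma_k^a\times\Sigma_k^t$.

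\begin{lemma}\label{lem:additive}
Let $X$ and $Y$ be random strings, of possibly random bounded lengths, both at least $2n$. Let $2\leq t\leq n^{1/10}$, and let $\cM\subseteq[1,n]$ consist of $t^9$ integers, any two at least $\omega t$ apart. For $v\in\Sigma_k^t$, define
\[
F(u,v)=\frac1{|\cM|}\sum_{m\in\cM}E\,d(X^{m,u},Y^{m,v}).
\]
There is a Lipschitz function $\Psi$ such that $\Theta(u,v)=F(u,v)-F(\varnothing,v)-\Psi(u)$ satisfies $\|\Theta\|_a\leq Ct^{-1/2}$ for every $a\leq\omega t$.
\end{lemma}
\begin{proof}
We may fix the lengths, since the conclusion is preserved by averaging. We use the following fact twice. Let $\zeta_1,\ldots,\zeta_s$ be independent and identically distributed, let $D$ be a random variable with $|D|\leq b$, and let $g_j(z)=E[D\mid\zeta_j=z]-ED$. The variables $g_j(\zeta_j)$ are projections of $D$ on mutually orthogonal subspaces, so
\begin{align}\label{eq:bessel}
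\Big\|\frac1s\sum_jg_j\Big\|^2\leq\frac1s\sum_j\|g_j\|^2\leq\frac{b^2}s .
\end{align}

For $y\in\{t,2t,\ldots,t^4\}$, define $F_y$ like $F$, but with $Y^{m+y,v}$ in place of $Y^{m,v}$. Let $X^*$ be a random string of length $|X|-t+a$, and let $Y^*$ be $Y$ rotated by $y$ positions to the right. The variable $D=d(X^*,Y)-d(X^*,Y^*)$ has mean zero and $|D|\leq2y$. Apply~(\ref{eq:bessel}) to the pairs $(X^*(m,m+a],\,Y(m,m+t])$, $m\in\cM$. The average of the $g_j$ is then $F-F_y$, whence
\[
\|F-F_y\|_a\leq2y\,t^{-9/2}\leq2t^{-1/2}.
\]

Next, fix $m$ and $u$, and let $D_{m,u}=d(X^{m,u},Y)-d(X^{m,\varnothing},Y)$, so that $|D_{m,u}|\leq|u|$. Let $\Psi(u)$ be the average of $ED_{m,u}$ over $m\in\cM$; this is a Lipschitz function. Apply~(\ref{eq:bessel}) to $D_{m,u}$ and the $t^3$ blocks $Y(m+y,m+y+t]$, and then average over $m$. For $|u|\leq\omega t$, we find that the function
\[
v\mapsto t^{-3}\sum_y\big(F_y(u,v)-F_y(\varnothing,v)\big)-\Psi(u)
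\]
has norm at most $\omega t\cdot t^{-3/2}$. The triangle inequality gives $\|\Theta\|_a\leq(4+\omega)t^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:wander}
There is $\delta_1\in(0,1/40]$ such that the following holds for all large $n$. Let $X$ and $Y$ be random strings whose lengths are independent, identically distributed, bounded, and at least $2n$. Then all but at most $n^{1-\delta_1}$ integers $m\in[1,n]$ satisfy
\[
\Pr\left[\pi(m)<m-n^{\delta_1}\right]\geq\kappa/32 .
\]
\end{theorem}
\begin{proof}
Let $\delta$ be given by Proposition~\ref{prop:move} for $A=1$ and $\lambda=1/3$. Set $\delta_1=\min(\delta/60,1/40)$, $W=n^{\delta_1}$, and $t_0=\lceil n^{1/30}\rceil$. Let $\mathcal T$ be the set of integers $m\in[1,n]$ that violate the inequality. We claim that
\begin{align}\label{eq:pairs}
|\{m:\ m\in\mathcal T,\ m+t\in\mathcal T\}|<t^{11}\qquad\text{for every }t\in[t_0,t_0^2].
\end{align}
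This suffices. Indeed, after at most $t_0^{24}$ elements of $\mathcal T$ are removed, no two of the others have their difference in $[t_0,t_0^2]$. Any $t_0^2$ consecutive integers then contain at most $t_0$ of them, so $|\mathcal T|=\bigO(n^{29/30})$.

Suppose that~(\ref{eq:pairs}) fails for some $t$. From the set on its left hand side, extract $\cM$ as in Lemma~\ref{lem:additive}, and let $F$, $\Psi$, and $\Theta$ be the corresponding functions.

Let $m\in\mathcal T$. The first vertex of an optimal path with a coordinate equal to $m$ has the form $(m,j)$ or $(j,m)$, with $j\leq m$. By the symmetry between $X$ and $Y$, except with probability $\kappa/16$, every optimal path has $j\geq m-W$. Moving a cut from that vertex to $(m,m)$ costs at most $2W$. Hence, for $m\in\cM$, except with probability $\kappa/8$,
\begin{align}\label{eq:thin}
\begin{split}
d(X,Y)\geq{}&d(X_{\leq m},Y_{\leq m})+d(X(m,m+t],Y(m,m+t])\\
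&+d(X_{>m+t},Y_{>m+t})-4W .
\end{split}
\end{align}
For $u,v\in\Sigma_k^t$, let $\phi(u,v)$ be the probability that~(\ref{eq:thin}) fails, given that the two middle blocks are $u$ and $v$, averaged over $m\in\cM$. At least half of the pairs have $\phi(u,v)\leq\kappa/4$.

Take such a pair, and a string $u'$ with $d(u,v)-d(u',v)=d(u,u')=\Gamma$. When~(\ref{eq:thin}) holds, replacing $u$ with $u'$ lowers $d(X,Y)$ by at least $\Gamma-4W$. In any case, it raises $d(X,Y)$ by at most $\Gamma$. Therefore
\begin{align}\label{eq:response}
F(u,v)-F(u',v)\geq(1-\kappa/2)\Gamma-4W .
\end{align}

We now apply Proposition~\ref{prop:move} to a window $U$ of size $t$. The context has $X^-=X^+=\varnothing$, a random string $\tilde Y$ of length $t$ in the role of $Y$, and the deterministic function $\Psi$; the parameter $m$ of the proposition is $t$. Let
\[
\cE=\{|U|=t,\ \phi(U,\tilde Y)\leq\kappa/4,\ \rho(U,\tilde Y)\leq\eta t\}.
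\]
By~(\ref{eq:upper}) and~(\ref{eq:mcd}), $\Pr[\cE]\geq\frac13\Pr[|U|=t]$. The string $V$ is a prefix of $\tilde Y$ and the remaining symbols are inserted, so $\rho(U,V)\leq\rho(U,\tilde Y)$. The assumptions are thus met.

By part (c) of the proposition, Lemma~\ref{lem:additive}, and~(\ref{eq:local}), both $|\Theta(U,\tilde Y)|$ and $|\Theta(U',\tilde Y)|$ have expectation $\bigO(t^{-1/4})$. Part (d) then gives
\[
E[F(U,\tilde Y)-F(U',\tilde Y)]\leq(1-\kappa)E\Gamma+o(1).
\]
By part (a), Inequality~(\ref{eq:response}) applies, so $\frac\kappa2E\Gamma\leq4W+o(1)$. This is impossible for large $n$, because $E\Gamma\geq t^{3\delta/4}$ by part (b), whereas $W\leq t^{\delta/2}$.
\end{proof}

\section{Lower bounds to the rate of convergence}\label{sec:rate}
We can now prove the main result. The quantity $r(m)$ controls the expected cost of cutting two long strings at position $m$. Suppose that an optimal path aligns the symbols of $X$ just after the cut with symbols of $Y$ before the cut. Moving the former toward the latter lowers the distance between the whole strings by more than it lowers the distance between the two suffixes. The cost of the cut then becomes large, under a distribution whose density is bounded in $L^2$.

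\begin{theorem}\label{thm:main}
For every $k\geq2$ there is $\delta>0$ such that, for all large $n$, all but at most $n^{1-\delta}$ integers $m\in[1,n]$ satisfy
\[
\alpha_k(m)-\alpha_k\geq\frac{n^\delta}m\qquad\text{and}\qquad\gamma_k-\gamma_k(m)\geq\frac{n^\delta}m .
\]
\end{theorem}

\subsection{Choice of the lengths}
Let $\delta_1$ be as in Theorem~\ref{thm:wander}, and let $t=\lfloor n^{\delta_1}/\nu\rfloor$. Let $\Lambda$ and $\Lambda'$ be independent, each distributed as the length of a window of size $t$. Define
\[
\bar r(s)=E\,e(s+\Lambda,s+\Lambda')-\alpha s,
\]
so that $|\bar r(s)-r(s)|\leq2\omega t$. Let $T$ be an integer maximizing $\bar r(s)+s/n$ over $0\leq s\leq n^{1.6}$. By~(\ref{eq:upper}), this function is $\bigO(\sqrt{n\log n})$ for $s<2n$, and at least $n^{0.6}/2$ at the right end of the range. Hence $T\geq2n$.

Let $X$ and $Y$ be random strings of lengths $T+\Lambda$ and $T+\Lambda'$. For $m\leq n$, the cost of cutting them at $m$ is
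\[
\Delta_m=d(X_{\leq m},Y_{\leq m})+d(X_{>m},Y_{>m})-d(X,Y)\geq0 .
\]
The choice of $T$ guarantees that
\begin{align}\label{eq:defect}
E\Delta_m=r(m)+\bar r(T-m)-\bar r(T)\leq r(m)+1 .
\end{align}

We also need the lowest optimal path to have small excess after most positions. Let
\[
\rho_m=\rho\big(X(m,m+\Lambda],\ Y(\pi(m),\pi(m+\Lambda)]\big).
\]

\begin{lemma}\label{lem:regular}
For all but $\bigO(nt^{-0.45})$ integers $m\in[1,n]$,
\[
\Pr[\Lambda\leq2t\ \text{ and }\ \rho_m\leq\eta t]\geq1-\kappa/64 .
\]
\end{lemma}
\begin{proof}
With probability $1-\bigO(1/n)$, the following three properties hold.
\begin{itemize}
\item $t/2\leq\Lambda\leq2t$.
\item $\rho(X,Y)\leq n^{0.9}$, by~(\ref{eq:upper}) and~(\ref{eq:mcd}).
\item Any substring of $X$ and any substring of $Y$, of total length $s\geq t/2$, have excess at least $-s^{0.55}$. This follows from~(\ref{eq:mcd}) and a union bound, since the excess has non-negative mean and $t$ grows as a power of $n$.
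\end{itemize}
Assume them. If $\rho_m<0$, the pair defining $\rho_m$ has total length $\bigO(t)$, by~(\ref{eq:slope}). Thus $\rho_m\geq-Ct^{0.55}$ for all $m$.

Fix a residue class modulo $\Lambda$. By Lemma~\ref{lem:path}(i), $\rho(X,Y)$ is the sum of the $\rho_m$, over the $m\in[1,n]$ in the class, plus the excesses of an initial and a final piece. Each of these two is at least $-n^{0.9}$. Hence the positive parts of the $\rho_m$ in the class add up to at most
\[
3n^{0.9}+C(n/t)\,t^{0.55}\leq Cnt^{-0.45}.
\]
There are at most $2t$ classes, so at most $Cnt^{-0.45}$ positions have $\rho_m>\eta t$. Taking expectations, the failure probabilities in the statement add up to $\bigO(nt^{-0.45})$, and the lemma follows.
\end{proof}

\subsection{The cost of a cut}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an $m$ that is exceptional neither in Theorem~\ref{thm:wander} nor in Lemma~\ref{lem:regular}. Generate $X$ as $X^-UX^+$, where $X^-$ and $X^+$ are random strings of lengths $m$ and $T-m$, and $U$ is a window of size $t$, with $\Lambda=|U|$. Complete the context with $Y$ and with
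\[
\Psi(u)=d(uX^+,Y_{>m}).
\]
The function $\Psi$ is Lipschitz and independent of $Y_{\leq m}$. Consider the event
\[
\cE=\{\pi_0<m-n^{\delta_1},\ |U|\leq2t,\ \rho(U,V)\leq\eta t\},
\]
which has probability at least $\kappa/32-\kappa/64=\kappa/64$. On $\cE$, implication~(\ref{eq:slope}) gives $|V|\leq\nu t\leq n^{\delta_1}$, so $\pi_N\leq m$. Therefore Proposition~\ref{prop:move} applies, with $A=2/\delta_1$ and $\lambda=\kappa/64$. It provides $x$, $x'$, and $G\geq t^{\delta_2}$, where $\delta_2>0$ depends on neither $m$ nor $n$.

Regard $\Delta_m$ as a function on $\Omega$. By part (a) of the proposition,
\[
\Delta_m(x')\geq\Delta_m(x')-\Delta_m(x)=\Gamma-\big(\Psi(U)-\Psi(U')\big).
\]
The right hand side is at most $2\Gamma\leq4LG$. By parts (b) and (d), its expectation is at least $\kappa\eta LG^{3/4}$. Applying part (c) to $f=\min(\Delta_m,4LG)$, we obtain
\[
\kappa\eta LG^{3/4}\leq Ef(x')\leq C\|f\|\leq C\sqrt{4LG\cdot E\Delta_m},
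\]
where the last expectation refers to the unperturbed strings. Together with~(\ref{eq:defect}), this yields
\[
r(m)+1\geq c\sqrt G\geq c\,n^{\delta_1\delta_2/2}.
\]
The number of excluded values of $m$ is $\bigO(n^{1-0.45\delta_1})$. The argument applies to each of the two metrics, and the theorem follows for a sufficiently small $\delta$.
\end{proof}

Since $n^\delta/m\geq m^{-1+\delta}$ for $m\leq n$, the theorem implies~(\ref{eq:main}). For monotone error bounds, such as those used to build confidence intervals, no lengths need to be excluded.

\begin{corollary}
Let $\delta$ be as in Theorem~\ref{thm:main}. If $b(n)$ is non-increasing and $\alpha_k(n)-\alpha_k\leq b(n)$ for all $n$, then $b(n)\geq n^{-1+\delta}/2$ for all large $n$. The same holds for bounds to $\gamma_k-\gamma_k(n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $2n$ in place of $n$. Some $m\in[n,2n]$ is not exceptional, and $b(n)\geq b(m)\geq n^\delta/(2n)$.
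\end{proof}

\section{Conclusions and further questions}\label{sec:conclusion}
For uniform strings over any fixed alphabet, and for almost all lengths $n$, the expected edit distance exceeds $\alpha_kn$ by at least a power of $n$. Likewise, the expected LCS falls short of $\gamma_kn$ by at least a power of $n$. For these lengths, both corrections lie between $n^\delta$ and $C\sqrt{n\log n}$. Several questions remain open.

We expect the bound to hold for every large $n$. The exceptional lengths come from Theorem~\ref{thm:wander} and Lemma~\ref{lem:regular}, both of which average over the position of the cut. They would disappear if $r(n)$ were shown to be non-decreasing up to a constant factor.

Our exponent is far from the value $1/3$ suggested by simulations. Much of the loss occurs in Lemma~\ref{lem:entropy}, where the threshold $K$ is found by a pigeonhole argument. We have also not tracked the dependence of $\delta$ upon $k$, although the true exponent should not depend on the alphabet.

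Finally, we have only treated uniform symbols. Extending the argument to other sources would require a weighted form of Theorem~\ref{thm:perturb} and a replacement for Lemma~\ref{lem:shape}.

\end{document}
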